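# Multi-Version Coding with Side Information at an Overhead Independent of the Fault Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-version coding with side information, $n$ servers store $\nu$ versions of a $K$-bit object, and each server knows which versions have reached its neighbors in a graph. If read and write quorums overlap in $c$ servers, the optimal storage cost for large $K$ can be written as $K/(c-r)$, and we call $r$ the overhead. Suppose that each server misses at most $d$ others and is missed by at most $d$ others, and that a write may leave out $f$ servers. The codes of Ali, Cadambe, Llorca and Tulino guarantee an overhead of order $(f+1)d$, whereas their converse is of order $d$.

We show that coding across versions removes the dependence on $f$. For fixed $\nu$ and all quorum sizes, we achieve overhead $O(d\log^2(2d))$ on the multi-hop ring. When $c\ge 2d$, this is optimal up to the logarithmic factor. On an arbitrary graph we achieve $O(d^2)$, and also $d^{3/2}$ up to factors polylogarithmic in $n$.

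We prove two further converses for the ring, valid when $\min\{f,c\}/d$ is large. Codes that encode the versions separately need overhead $\Omega(\sqrt{d\min\{f,c\}})$. Codes that always return exactly the latest complete version need overhead superlinear in $d$, as $d$ and $\min\{f,c\}/d$ grow.

## I. Introduction

A quorum-based key-value store keeps an object on $n$ servers. A write completes once $c_W$ servers have received it. A read contacts any $c_R$ servers and must return the latest completed write or a newer one. Since the two quorums share at least $c=c_W+c_R-n$ servers, one would like to use an erasure code of dimension $c$ and store only $K/c$ bits per server.

The obstacle is that a server holding several versions does not know which of them a reader will need. Wang and Cadambe [2] formalized this as multi-version coding. They showed that for fixed $\nu$ and large $c$, isolated servers must store almost $\nu K/c$ bits. Ali, Cadambe, Llorca and Tulino [1] asked how much of this penalty disappears when a server learns which versions its neighbors hold.

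In the codes of [1], each server guesses the latest complete version from what it sees, and the code pays for every wrong guess. The number of wrong guesses grows with the number of failures that the system tolerates. If a constant fraction of the servers may fail, their guarantee stays a constant factor above $K/c$ even when each server misses only one other server. The converse of [1] shows no such growth. This leaves open whether fault tolerance itself limits the value of side information.

In this paper, we show that it does not. Our servers make no guess. Each stores a linear combination of all its versions, with coefficients determined by its side information. The coefficients are chosen so that, in every state, the unwanted versions occupy only a few dimensions of what the reader collects. For the multi-hop ring, the main topology of [1], this determines the overhead up to a logarithmic factor for any fixed number of versions.

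## II. Background and Summary of Contributions

### A. Multi-Version Coding with Side Information

Write the storage cost as $K/(c-r)$, and let $f=n-c_W$. Complete side information gives $r=0$. Consider a regular graph in which every server misses $d$ others. The construction of [1] for general $\nu$ has $r=(\nu-1)\overline m_{\mathcal G}$, where the graph functional $\overline m_{\mathcal G}$ counts wrong guesses and is at most $(f+1)d$. For $\nu=2$, the cost improves to $(c+\overline m_{\mathcal G})K/c^2$.

For the ring with $d<c$, the converse stated in [1] corresponds to an overhead of about $d/3$. We know of no published improvement on either side. The constructions in [1] and [2] encode each version separately, and [2] shows that this is nearly optimal in the absence of side information.

### B. Related Coding Techniques

We use several known tools. The Cauchy–Vandermonde form of our code comes from cross subspace alignment [3], [4]. Polynomials that vanish at the parties lacking a given input come from share conversion [5]. Such ideas allow low-degree polynomials of partially known inputs to be evaluated at high rate [4], [6]. We also use randomly shifted grids [7], and the interpolation and nested sampling ideas of Alman and Williams [8].

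These tools do not apply directly, because completeness of a version is a threshold function of high degree. Our main step is to make it a low-degree function of a few counters on a small window, and to let the servers nearly agree on that window without communicating.

### C. Contributions

In this summary $\nu\ge2$ is fixed, and $K\to\infty$ before any other limit.

1. **Codes whose overhead does not depend on the quorum sizes.** On the ring we obtain $r=O(d\log^2(2\min\{d,n/d\}))$. On every graph of missing degree at most $d$ we obtain both $r=O(d^2)$ and $r=O(d^{3/2}\log^2(2d)\sqrt{\log n})$.
2. **Near-optimality on the ring.** Every code has $r\ge d/2$ when $c\ge2d$. Consequently, if $c=\Omega(n)$, the ring attains the cost $(1+o(1))K/c$ if and only if $d=o(n)$.
3. **Coding across versions is necessary.** Let $f_0=\min\{f,c\}$. On the ring with $f_0\ge64d$, codes that encode the versions separately have $r\ge\sqrt{f_0d}/32$.
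4. **A nearly logarithmic factor is necessary for exact decoding.** On the ring, codes that always return the latest complete version have $r=\Omega(d\log\mu/\log\log\mu)$ as $\mu=\min\{d,f_0/d\}$ grows.

### Organization of the paper

Section III states the model. Section IV gives the codes, and Section V gives the lower bounds, whose proofs are in the appendices. Section VI works out an example, and Section VII concludes.

## III. System Model

We use the model of [1]. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. The set of servers is $\mathcal N$, with $|\mathcal N|=n$. The versions are $W_1,\dots,W_\nu\in[2^K]$, with $\nu\ge2$. We assume $c=c_W+c_R-n\ge1$.

A *state* $\mathbf S$ assigns to each server $i$ the set $\mathbf S(i)\subseteq[\nu]$ of versions that it holds. Let $\mathcal A_{\mathbf S}(u)$ be the set of servers holding version $u$. Version $u$ is *complete* if $|\mathcal A_{\mathbf S}(u)|\ge c_W$. The latest complete version, if there is one, is $L_{\mathbf S}$.

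The side information graph $\mathcal G$ gives server $i$ the states of a set $\mathcal H_i\ni i$. We say that $i$ *misses* $j$ if $j\notin\mathcal H_i$. The graph has *missing degree at most $d$* if every server misses at most $d$ servers and is missed by at most $d$ servers.

In the *ring*, $\mathcal N=\mathbb Z_n$ and $\mathcal H_i=\{i-h,\dots,i+h\}$. Each server misses an arc of $d=n-2h-1\ge1$ servers.

**Definition 1 (Multi-version code with side information).** Server $i$ stores a symbol from $[q]$, computed from the versions it holds and the states of the servers in $\mathcal H_i$. For every state $\mathbf S$ and every set $\mathcal R$ of $c_R$ servers, there is a decoding function of the symbols stored in $\mathcal R$. For all values of the versions, it returns $W_u$ for some $u\ge L_{\mathbf S}$, or NULL if no version is complete. The *storage cost* is $\alpha=\log q$.

A code is *exact* if the decoder always returns $W_{L_{\mathbf S}}$ when a complete version exists. It is *separable* if each server stores one bit string for each version it holds, computed from that version and the side information alone. The lengths of these strings may depend on the side information and sum to at most $\alpha$. The codes of [1] are exact and separable.

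**Definition 2 (Overhead).** Let $\alpha^*(K)$ be the least storage cost. The overhead $r^*$ is defined by
$$\liminf_{K\to\infty}\frac{\alpha^*(K)}{K}=\frac1{c-r^*}.$$
Restricting to exact codes defines $r_{\rm ex}$, and restricting to separable codes defines $r_{\rm sep}$.

Storing an MDS-coded fragment of every received version shows that all three overheads are less than $c$. Clearly $r^*\le\min\{r_{\rm ex},r_{\rm sep}\}$.

## IV. Coding Across Versions

We first describe the idea. Suppose that the version to be read is determined by a few integer counters, which every server knows approximately. A server rounds its estimates to a window, and interpolates the indicator of each version on that window. It cannot evaluate these polynomials at the true counters. It can, however, evaluate them at a point of a low-degree curve that passes through the true counters. The resulting errors lie in a Reed–Solomon code of small dimension, which the reader can remove.

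### A. Blocks and Counters of a Graph

For $B\subseteq\mathcal N$, let $\mathcal U(B)$ be the set of servers that miss at least one member of $B$.

**Definition 3 (Block partition).** A partition $\mathcal B$ of $\mathcal N$ is a $(b,\kappa,\Delta)$-*partition*, for positive integers $b,\kappa,\Delta$, if:

- every block $B$ has $|B|\le b$ and $|\mathcal U(B)|\le\Delta$;
- every server belongs to $\mathcal U(B)$ for at most $\kappa$ blocks $B$.

In a graph of missing degree at most $d$, the singletons form a $(1,d,d)$-partition. The ring has a much better partition. Cut it into $\lceil n/d\rceil$ arcs, all of length $d$ except possibly one shorter arc. An arc of length $d$ meets at most three of them, so this is a $(d,3,2d)$-partition.

**Definition 4 (Counter system).** Fix a partition $\mathcal B$ and integers $M,\tau\ge1$ and $\beta,\gamma\ge0$. An $(M,\tau,\beta,\gamma)$ *counter system* consists of a selection rule $g$ from states to $[\nu]$, a finite set of seeds $\theta$, and vectors $y_B^\theta\in\mathbb Z^M$ that depend only on $\theta$ and on the states of the servers in $B$. The counter vector and its estimate at server $i$ are
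$$Y^\theta=\sum_{B\in\mathcal B}y_B^\theta,\qquad \hat Y_i^\theta=\sum_{B\in\mathcal B:\,B\subseteq\mathcal H_i}y_B^\theta .$$
Server $i$ is *accurate* if $\|\hat Y_i^\theta-Y^\theta\|_\infty\le\tau$. We require the following.

- **(C1)** If some version is complete, then $g(\mathbf S)\ge L_{\mathbf S}$, and at least $c_W-\gamma$ servers hold version $g(\mathbf S)$.
- **(C2)** For each seed there is a map $g^\theta:\mathbb Z^M\to[\nu]$ such that $g(\mathbf S)=g^\theta(Y^\theta)$ in every state.
- **(C3)** In every state, the number of inaccurate servers, averaged over the seeds, is at most $\beta$.

The seeds will index parts of the stored symbol. The code itself is deterministic and never errs.

### B. Code Construction

**Construction 1.** Take a $(b,\kappa,\Delta)$-partition with an $(M,\tau,\beta,\gamma)$ counter system. Set
$$w=2\tau M,\qquad D=2\tau M(M+1),\qquad r=\gamma+\beta+3\nu D\Delta,$$
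and assume $r<c$. Let $p$ be a large prime. Choose distinct elements $a_i$ $(i\in\mathcal N)$ and $t_1,\dots,t_c$ of $\mathbb F_p$.

*Layers.* There is one layer for each pair $(\theta,\sigma)$, where $\theta$ is a seed and $\sigma\in\{0,\dots,w-1\}^M$. Let $\Lambda$ be the number of layers, and let $k=\Lambda(c-r)$. Regard each version as a vector in $\mathbb F_p^k$. Precode it as $V_u=GW_u$, where the $\Lambda c\times k$ matrix $G$ is chosen in the proof below.

Each layer receives its own $c$ coordinates of $V_u$. We now fix a layer, call these coordinates $V_{u,1},\dots,V_{u,c}$, and drop $\theta$ from the counters.

*Windows.* The *cell* of server $i$ is $\omega_i=\lfloor(\hat Y_i+\sigma)/w\rfloor\in\mathbb Z^M$, with rounding in each coordinate. The window of a cell $\omega$ is
$$Q_\omega=\{y\in\mathbb Z^M:\ -\tau\le y_l+\sigma_l-w\omega_l<w+\tau\ \text{ for all } l\in[M]\}.$$
This is a grid of side $w+2\tau$. By interpolation, there are polynomials $P_{\omega,u}$ over $\mathbb F_p$, of total degree at most $M(w+2\tau)=D$, such that
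$$P_{\omega,u}(y)=\mathbb 1[g^\theta(y)=u]\qquad\text{for all }y\in Q_\omega .$$

*Curves.* For $j\in[c]$, define the vector of polynomials
$$\Phi_j(z)=\sum_{B\in\mathcal B}y_B\prod_{i'\in\mathcal U(B)}\frac{z-a_{i'}}{t_j-a_{i'}}. \tag{1}$$

*Stored symbol.* In this layer, server $i$ stores
$$X_i=\sum_{u\in\mathbf S(i)}\ \sum_{j=1}^c\frac{P_{\omega_i,u}(\Phi_j(a_i))}{a_i-t_j}\,V_{u,j}. \tag{2}$$

**Theorem 1.** For every sufficiently large $K$, there are $p$ and $G$ for which Construction 1 is a multi-version code with side information, of storage cost at most $K/(c-r)+2\Lambda$. Hence
$$r^*\le\gamma+\beta+6\nu M(M+1)\tau\Delta .$$
If $g(\mathbf S)=L_{\mathbf S}$ whenever a complete version exists, the same bound holds for $r_{\rm ex}$.

*Proof.* The displayed bound is trivial if $r\ge c$, so assume $r<c$.

**Step 1: the encoder is local.** At $z=a_i$, every term of (1) with $i\in\mathcal U(B)$ vanishes. The other blocks lie in $\mathcal H_i$. So server $i$ can compute $\Phi_j(a_i)$. It also knows $\omega_i$, and (2) involves only versions that it holds.

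**Step 2: few cells are in use.** Fix a state and a seed. In coordinate $l$, the estimates of all accurate servers lie in $[Y_l-\tau,Y_l+\tau]$. Since $2\tau\le w$, rounding takes at most two values on this interval. It takes two values for a fraction $2\tau/w=1/M$ of the choices of $\sigma_l$.

The coordinates of a uniform $\sigma$ are independent. So the number of distinct cells of accurate servers, averaged over $\sigma$, is at most $(1+1/M)^M<3$.

**Step 3: the interference aligns.** Fix a state with a complete version and a read set $\mathcal R$, and write $g=g(\mathbf S)$. By (C1), there is a set $T\subseteq\mathcal R$ of $c$ servers, at most $\gamma$ of which lack version $g$.

Fix a layer, and let $\omega$ be the cell of an accurate server. Then $Y\in Q_\omega$. By (1), $\Phi_j(t_j)=Y$ in $\mathbb F_p^M$, so (C2) gives $P_{\omega,u}(\Phi_j(t_j))=\mathbb 1[u=g]$. Since $\Phi_j$ has degree at most $\Delta$,
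$$R_{\omega,u}(z)=\sum_{j=1}^c V_{u,j}\,\frac{P_{\omega,u}(\Phi_j(z))-\mathbb 1[u=g]}{z-t_j}$$
is a polynomial of degree less than $D\Delta$. For every accurate server $i$ that holds version $g$, equation (2) becomes
$$X_i=\sum_{j=1}^c\frac{V_{g,j}}{a_i-t_j}+\sum_{u\in\mathbf S(i)}R_{\omega_i,u}(a_i). \tag{3}$$

Let $\mathcal I\subseteq\mathbb F_p^T$ be the span of the following vectors:

- the unit vectors of the servers that are inaccurate or lack version $g$;
- the vectors $\big(a_i^e\,\mathbb 1[\omega_i=\omega,\ u\in\mathbf S(i)]\big)_{i\in T}$, where $0\le e<D\Delta$, $u\in[\nu]$, and $\omega$ is the cell of an accurate server.

This subspace does not depend on the values of the versions. By (3),
$$(X_i)_{i\in T}\in C\,(V_{g,j})_{j\in[c]}+\mathcal I,$$
where $C=(1/(a_i-t_j))_{i\in T,j\in[c]}$ is a Cauchy matrix and hence invertible. By Step 2 and (C3), the average of $\dim\mathcal I$ over the layers is at most $\gamma+\beta+3\nu D\Delta=r$.

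Applying $C^{-1}$ in each layer, the decoder therefore learns $GW_g$ modulo a known subspace $\mathcal J_{\mathbf S,\mathcal R}\subseteq\mathbb F_p^{\Lambda c}$. This subspace has dimension at most $\Lambda r$ and does not depend on $G$.

**Step 4: one precoder serves all states.** Enlarge each $\mathcal J_{\mathbf S,\mathcal R}$ to dimension exactly $\Lambda r$, and let $J_{\mathbf S,\mathcal R}$ be a basis matrix. Then $\det[\,G\mid J_{\mathbf S,\mathcal R}\,]$ is a nonzero polynomial of degree $k$ in the entries of $G$.

There are at most $2^{n(\nu+1)}$ pairs $(\mathbf S,\mathcal R)$. If $p>k2^{n(\nu+1)}$, the product of these determinants is nonzero at some $G$. With this choice, the decoder recovers $W_g$ in every case, and $g\ge L_{\mathbf S}$ by (C1).

Finally, choose a prime $p$ with $2^{K/k}\le p\le2^{K/k+2}$. For large $K$ it meets all the requirements above, and $[2^K]$ embeds in $\mathbb F_p^k$. The storage cost is $\Lambda\log p\le K/(c-r)+2\Lambda$. ∎

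### C. Choice of the Counters

The obvious counter is the number of servers holding a version, which a server knows only to within $d$. We do better by writing each block's count in binary and summing each digit position over the blocks, without carries. A missed block then changes each counter by at most one.

**Theorem 2.** Let $\mathcal B$ be a $(b,\kappa,\Delta)$-partition, let $\eta\ge1$ be an integer, and let $M=(\nu-1)\lceil\log(\lceil b/\eta\rceil+1)\rceil$. For all quorum sizes,
$$r^*\le(\eta-1)|\mathcal B|+6\nu M(M+1)\kappa\Delta .$$
For $\eta=1$, the same bound holds for $r_{\rm ex}$.

*Proof.* For $u\ge2$, let $x_{B,u}=\lceil|B\cap\mathcal A_{\mathbf S}(u)|/\eta\rceil$. Let $g(\mathbf S)$ be the largest $u\ge2$ with $\eta\sum_Bx_{B,u}\ge c_W$, and let $g(\mathbf S)=1$ if there is none.

Every complete version $u\ge2$ passes this test. Every version that passes is held by at least $c_W-(\eta-1)|\mathcal B|$ servers. If none passes, only version 1 can be complete. So (C1) holds with $\gamma=(\eta-1)|\mathcal B|$, and for $\eta=1$ the rule selects $L_{\mathbf S}$.

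Use a single seed, and let $y_B\in\{0,1\}^M$ list the binary digits of $x_{B,2},\dots,x_{B,\nu}$. Each sum $\sum_Bx_{B,u}$ is a linear function of $Y$, which gives (C2). Each estimate omits at most $\kappa$ blocks, so (C3) holds with $\tau=\kappa$ and $\beta=0$. Apply Theorem 1. ∎

**Corollary 1.** On the ring, for all quorum sizes,
$$r^*=O\big(\nu^3d\log^2(2\min\{d,n/d\})\big),\qquad r_{\rm ex}=O\big(\nu^3d\log^2(2d)\big).$$

*Proof.* Use the $(d,3,2d)$-partition into $|\mathcal B|=\lceil n/d\rceil$ arcs. For $r_{\rm ex}$, take $\eta=1$. For $r^*$, take $\eta=\lceil d/|\mathcal B|\rceil$. Then $(\eta-1)|\mathcal B|<d$ and $\lceil d/\eta\rceil\le\min\{d,|\mathcal B|\}$. ∎

When $\kappa$ is large, random signs make the omitted terms nearly cancel.

**Theorem 3.** Given a $(b,\kappa,\Delta)$-partition, let
$$\lambda=\lceil\log\kappa\rceil,\quad M=(\nu-1)(\lambda+1)\lceil\log(b+1)\rceil,\quad \tau=1+\Big\lceil\sqrt{2\kappa\ln(2nM)}\Big\rceil .$$
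For all quorum sizes, $r_{\rm ex}\le1+6\nu M(M+1)\tau\Delta$.

*Proof.* Take $g$ and the digit vectors $y_B$ from the proof of Theorem 2, with $\eta=1$. A seed consists of $\lambda$ bits for each block, so these bits are independent and fair under a uniform seed. Let $\pi_{B,l}$ be the product of the first $l$ bits of block $B$, with $\pi_{B,0}=1$. Put
$$\epsilon_{B,l}=\pi_{B,l}-2\pi_{B,l+1}\quad(0\le l<\lambda),\qquad \epsilon_{B,\lambda}=\pi_{B,\lambda}.$$
Define $y_B^\theta=(\epsilon_{B,0}\,y_B,\dots,\epsilon_{B,\lambda}\,y_B)\in\mathbb Z^M$. The sum $\sum_l2^l\epsilon_{B,l}$ telescopes to 1. So $Y^\theta$ determines $\sum_By_B$ for every seed, and (C2) holds.

Each $\epsilon_{B,l}$ lies in $[-1,1]$. Its mean is $0$ for $l<\lambda$, and $2^{-\lambda}\le1/\kappa$ for $l=\lambda$. In a fixed state, each coordinate of $Y^\theta-\hat Y_i^\theta$ is thus a sum of at most $\kappa$ independent variables in $[-1,1]$, with total mean in $[0,1]$.

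By Hoeffding's inequality, its absolute value exceeds $\tau$ with probability at most $2\exp(-(\tau-1)^2/(2\kappa))\le1/(nM)$. Summing over servers and coordinates gives (C3) with $\beta=1$. Apply Theorem 1 with $\gamma=0$. ∎

Applying Theorems 2 and 3 to the partition into singletons gives the following.

**Corollary 2.** For every graph of missing degree at most $d$, where $d\ge1$, and for all quorum sizes,
$$r_{\rm ex}\le6\nu^3d^2\qquad\text{and}\qquad r_{\rm ex}=O\big(\nu^3d^{3/2}\log^2(2d)\sqrt{\log(\nu n)}\big).$$

## V. Lower Bounds on the Storage Costs

All our lower bounds use states in which only versions 1 and 2 are present. The stored symbols then do not depend on $W_3,\dots,W_\nu$, so we may set these equal to $W_2$. It therefore suffices to give the proofs for $\nu=2$.

### A. Lower bound for arbitrary codes

**Theorem 4.** Let $J$ be a set of $a\ge1$ servers, each missed by at least $\delta$ servers, such that $|J\cup\mathcal U(J)|\le c$. Then $r^*\ge\min\{a,\delta/2\}$.

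The proof is in Appendix A. It combines the indistinguishable states of [1] with the one-server-at-a-time argument of [2]. The entropy proof in the arXiv version of [1] uses the identity $H(X)=H(X|W_1)+H(X|W_2)$, which fails for $X=W_1+W_2$. Since our codes mix versions in this way, we argue by counting.

**Corollary 3.** Fix $\nu\ge2$. On the ring with $c\ge2d$,
$$d/2\ \le\ r^*\ \le\ O\big(d\log^2(2\min\{d,n/d\})\big).$$
Moreover, for any sequence of rings with $n\to\infty$ and $c=\Omega(n)$, we have $r^*=o(c)$ if and only if $d=o(n)$.

*Proof.* Let $J$ be an arc of $\lceil d/2\rceil$ servers. Then $|J\cup\mathcal U(J)|\le2d$, and Theorem 4 applies with $\delta=d$. The upper bound is Corollary 1, and it is $o(n)$ when $d=o(n)$.

For the converse, note that increasing $h$ cannot increase the cost. If $d>c/2$, increase $h$ until $d\le c/2$. This gives $r^*\ge\frac12\min\{d,c/2-2\}$ in all cases. ∎

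**Remark 1.** The same argument applies to a torus of fixed dimension $k$ in which each server misses a fixed translate of a cube of $d$ servers. Products of arcs form a $(d,3^k,2^kd)$-partition. So $d/2\le r^*\le O(d\log^2(2d))$ for fixed $\nu$ and $c\ge(2^k+1)d$.

### B. Lower bounds for separable codes and exact codes

Recall that $f_0=\min\{n-c_W,c\}$. The next theorem shows that no allocation of storage among separately encoded versions can match Corollary 1.

**Theorem 5.** On the ring with $f_0\ge64d$, we have $r_{\rm sep}\ge\sqrt{f_0d}/32$.

For example, if $d$ and $\nu$ are fixed and $c_W=c_R=\lceil3n/4\rceil$, then $r_{\rm sep}=\Omega(\sqrt n)$ while $r^*=O(1)$.

The idea is that a code of small overhead must switch versions within a narrow range of states. Some state is then one step from a switch in many directions. Each direction costs storage at the servers that cannot see it. The proof is in Appendix B.

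**Theorem 6.** Let $m\ge4$ be an integer. On the ring with $\min\{d,f_0/d\}\ge12m^{m+1}$, we have $r_{\rm ex}\ge md/10$.

In particular, for fixed $\nu$, large $d$ and $f_0\ge d^2$,
$$\Omega\Big(\frac{d\log d}{\log\log d}\Big)\le r_{\rm ex}\le O(d\log^2d).$$

The proof, in Appendix C, considers a grid of states in which version 2 is incomplete. If the overhead is small, the symbols stored over the whole grid carry little information about $W_2$. On the other hand, a server cannot rule out that any given grid point is the first at which version 2 is complete. So it must store new information about $W_2$ at almost every point.

## VI. Examples

The constants in Theorem 1 are not optimized. For two versions and small $d$, a single layer gives a better bound.

**Example 1 (Two versions).** Let $\nu=2$, let the missing degree be at most $d$, and use singleton blocks. The only counter is $Y=|\mathcal A_{\mathbf S}(2)|$, so $Y-d\le\hat Y_i\le Y$. In (2), use
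$$P_1(y)=\prod_{l=0}^{d-1}(y-c_W-l),\qquad P_2(y)=\prod_{l=1}^{d}(y-c_W+l).$$
Server $i$ includes its term for version 1 only if $\hat Y_i<c_W$, and its term for version 2 only if $\hat Y_i\ge c_W-d$.

Every holder of the latest complete version includes that version, and its polynomial is nonzero at $Y$. If any server includes the other version, the other polynomial vanishes at $Y$. As in Step 3, each version contributes at most $d^2$ dimensions of interference. Step 4 then gives $r_{\rm ex}\le2d^2$.

**Example 2 (A ring of 100 servers).** Let $\nu=2$, $n=100$ and $c_W=c_R=75$, so that $c=50$. For $h=49$, the functional of [1] is $\overline m_{\mathcal G}=26$. For $h=48$, it is at least 52, as one sees by placing 26 servers without version 2 three positions apart. Table I compares the costs.

| Scheme or bound | $h=49$ $(d=1)$ | $h=48$ $(d=3)$ |
|---|---|---|
| No side information [2] | 0.0392 | 0.0392 |
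| Two-version construction of [1] | 0.0304 | at least 0.0408 |
| Example 1 | 0.0208 | 0.0313 |
| Lower bound (Corollary 3) | 0.0202 | 0.0206 |
| Complete side information | 0.0200 | 0.0200 |

*Table I: Storage cost per server divided by $K$, for large $K$.*

## VII. Conclusion

The overhead caused by incomplete side information can be bounded without reference to the quorum sizes, provided that the servers code across versions. For fixed $\nu$ and $c\ge2d$, we have determined it on the multi-hop ring up to a squared logarithm.

Several questions remain. For arbitrary graphs, our bounds still differ by about $\sqrt d$. We do not know whether the logarithmic factor can be avoided when the decoder may return a newer, incomplete version. Our bounds grow as $\nu^3$, whereas those of [1] are linear in $\nu$. Finally, our codes need large objects, and we have not turned them into a protocol.

## Appendix A: Proof of Theorem 4

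Choose $T\supseteq J\cup\mathcal U(J)$ with $|T|=c$. Choose $c_W-c$ further servers, give them both versions, and let $\mathcal R$ be the other $c_R$ servers. The servers in $\mathcal R\setminus T$ hold nothing.

Order $J$. For $0\le l\le a$, let $\mathbf S_l$ be the state in which the first $l$ servers of $J$ hold only version 1, and the rest of $T$ hold both versions. The decoder returns $W_2$ in $\mathbf S_0$, and it returns $W_1$ or $W_2$ in each $\mathbf S_l$. So every pair $(W_1,W_2)$ falls into one of two cases.

- **The decoder returns $W_2$ in $\mathbf S_a$.** The pair is determined by $W_1$ and the $c-a$ symbols of $T\setminus J$. There are at most $2^Kq^{c-a}$ such pairs.
- **For some $l$, it returns $W_2$ in $\mathbf S_{l-1}$ and $W_1$ in $\mathbf S_l$.** At least $\delta$ servers of $T$ store the same symbol in these two states. For each $l$ there are at most $q^{2c-\delta}$ such pairs.

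Hence $2^{2K}\le2^Kq^{c-a}+aq^{2c-\delta}$. It follows that either $(c-a)\alpha\ge K-1$ or $(2c-\delta)\alpha\ge2K-\log(2a)$. Let $K\to\infty$. ∎

## Appendix B: Proof of Theorem 5

We first define a family of states on the ring, which Appendix C also uses. Let $b=\lceil d/2\rceil$ and $N=\lfloor f_0/(4b)\rfloor$. For $k\in[N]$, put
$$I_k=\{(k-1)b,\dots,kb-1\},\qquad B_k=I_k+h+b .$$
Every server of $I_k$ misses all of $B_k$, since the differences lie in $[h+1,h+2b-1]$ and $2b-1\le d$. Because $f+c=c_R\le n$, we have $Nb\le n/8$. Also $(n-1)/2\le h+b\le n/2$. So the $2N$ sets are disjoint.

Fix an integer $E$ with $1\le E\le f_0/4$. Fix a read set $\mathcal R$ consisting of these $2N$ sets, $E$ further servers, and a set $B_0$ of $c+f-2Nb-E$ servers. For $x\in\{0,\dots,b\}^N$ and an integer $s\in[-E,0]$, define the state $(x,s)$ as follows.

- The servers outside $\mathcal R$ and those in the sets $I_k$ hold both versions.
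- The $E$ further servers hold only version 1.
- For $0\le k\le N$, the first $x_k$ servers of $B_k$ hold both versions and the others hold nothing, where $x_0=c+s-Nb-\sum_{k\ge1}x_k$.

The bounds on $Nb$ and $E$ ensure that $0\le x_0\le|B_0|$. Write $\mathbf e_k$ for the $k$-th unit vector. The family has three properties.

- **(P1)** Version 1 is complete, and version 2 is complete exactly when $s=0$.
- **(P2)** In $\mathcal R$, exactly $c+s$ servers hold version 2, and at most $c+E$ servers hold anything.
- **(P3)** The servers of $I_k$ cannot distinguish $(x,s)$ from $(x+j\mathbf e_k,s+j)$ when both are defined, since these states differ only on $B_k$.

Now let $\ell=\lfloor\sqrt N/4\rfloor$ and $r=E=\ell b$. The hypothesis gives $N\ge16$, so $\ell\ge1$. Suppose that $r_{\rm sep}<r$. Then for some large $K$ there is a separable code with $(c-r)\alpha<K-1$.

In a given state, let $\alpha_{i,u}$ be the number of bits that server $i$ devotes to version $u$, and let $A_u=\sum_{i\in\mathcal R}\alpha_{i,u}$. The decoder returns $W_u$ for at most $2^{K+A_u}$ pairs of values. Hence $\max\{A_1,A_2\}\ge K-1$.

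Give the state color 2 if $A_2\ge K-1$, and color 1 otherwise. By (P1) and (P2), states with $s=0$ have color 2, and states with $s=-r$ have color 1.

In a state of color $u$, define the *waste* of $I_k$ as $w_k=\sum_{i\in I_k}(\alpha-\alpha_{i,u})$. By (P2),
$$\sum_kw_k\le(c+r)\alpha-(K-1)<2r\alpha. \tag{4}$$
If $I_k$ cannot distinguish two states of different colors, then its wastes in the two states sum to at least $b\alpha$. This is because $\alpha_{i,1}+\alpha_{i,2}\le\alpha$.

Order the blocks $B_1,\dots,B_N$ uniformly at random. For $0\le j\le\ell$, let $\mathbf S_j$ be the state with $s=-jb$ in which the first $\lfloor N/2\rfloor+j$ blocks are empty and the others are full. Let $k_j$ be the block emptied at step $j$. The color changes at some step, so (P3) gives
$$b\alpha\le\sum_{j=1}^{\ell}\big(w_{k_j}(\mathbf S_{j-1})+w_{k_j}(\mathbf S_j)\big).$$

Given $\mathbf S_{j-1}$, the index $k_j$ is uniform over at least $N/4$ full blocks. Given $\mathbf S_j$, it is uniform over at least $N/2$ empty blocks. Taking expectations and using (4),
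$$b\le\frac{12\ell r}{N}=\frac{12\ell^2b}{N}\le\frac{3b}4,$$
a contradiction. Therefore $r_{\rm sep}\ge\ell b$. Finally, $\ell\ge\sqrt N/8$, $N\ge f_0/(8b)$ and $b\ge d/2$ give $\ell b\ge\sqrt{f_0d}/32$. ∎

## Appendix C: Proof of Theorem 6

Let $\Gamma=m^m$, and use the states of Appendix B with $E=\Gamma$. The hypothesis gives $b,N\ge3m\Gamma$. Suppose that $r_{\rm ex}<r$, where $r=mb/5<c$. Then there is an exact code with $(c-r)\alpha\le K$. Put $\rho=(r+\Gamma)/b$, and note that $\rho\le m/4$.

Let $W_1,W_2$ be independent and uniform. Write $\mathsf h(\cdot)=H(\cdot\mid W_1)/(b\alpha)$, and similarly for conditional entropies. Let $Z_k(x,s)$ be the tuple of symbols stored by $I_k$, so that $\mathsf h(Z_k)\le1$. Let $Z=(Z_1,\dots,Z_N)$.

If $s<0$, the symbols in $\mathcal R$ determine $W_1$, and by (P2) their entropy is at most $(c+\Gamma)\alpha$. Subtracting $K$ gives
$$\mathsf h(Z(x,s))\le\rho\qquad(s<0). \tag{5}$$
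If $s=0$, they determine $W_2$, and only $c-Nb$ holders of version 2 in $\mathcal R$ lie outside the sets $I_k$. Hence
$$\mathsf h(Z(x,0))\ge N-\rho. \tag{6}$$

**A random grid of states.** Choose $x$ uniformly from $\{\Gamma,\dots,b-\Gamma\}^N$. Independently, choose a uniform tuple $\pi=(j_1,\dots,j_m,k)$ of distinct indices in $[N]$. Entropies below are computed for fixed $(x,\pi)$, and $\mathbb E$ averages over these choices.

Translating $x$ by a fixed integer vector of $\ell_1$-norm at most $\Gamma$ changes its distribution, in total variation, by at most
$$\varepsilon=\frac{\Gamma}{b-2\Gamma+1}\le\frac1{2m}.$$

Write each $z\in\{0,\dots,\Gamma-1\}$ in base $m$ as $z=\sum_{l=1}^mz_lm^{l-1}$, and define
$$v(z)=\sum_{l=1}^mz_lm^{l-1}\mathbf e_{j_l},\qquad \mathbf S_z=(x+v(z),\,z-\Gamma).$$
We bound the following quantity from both sides:
$$\Psi=\frac1\Gamma\,\mathbb E\,\mathsf h\big(Z_k(\mathbf S_0),\dots,Z_k(\mathbf S_{\Gamma-1})\big).$$

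**Upper bound.** Let $Z_\pi=(Z_{j_1},\dots,Z_{j_m},Z_k)$. If $z_l>0$, then (P3) gives $Z_{j_l}(\mathbf S_z)=Z_{j_l}(\mathbf S_{z-m^{l-1}})$. Applying the chain rule to the tuples $Z_\pi(\mathbf S_z)$ in increasing order of $z$, we get
$$\Psi\le\frac1\Gamma\sum_z\mathbb E\,\mathsf h\big(Z_\pi(\mathbf S_z)\ \big|\ Z_{j_l}(\mathbf S_z):z_l>0\big).$$
Each entropy on the right lies in $[0,\rho]$ by (5). So replacing $x+v(z)$ by $x$ changes its expectation by at most $\rho\varepsilon$. After this replacement, the state is independent of $\pi$.

For a fixed state with $s<0$, let $\eta_t$ be the average of $\mathsf h$ over all collections of $t$ distinct tuples $Z_j$. Conditioning reduces entropy, so $\eta_t$ is concave in $t$, with $\eta_0=0$. Together with (5), this gives
$$\eta_{m+1}-\eta_t\le\frac{m+1-t}{m+1}\,\rho .$$
In the term for $z$, the relevant $t$ is the number of nonzero digits of $z$. Its average over $z$ is $m-1$. Therefore
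$$\Psi\le\frac{2\rho}{m+1}+\rho\varepsilon<\frac12+\frac18. \tag{7}$$

**Lower bound.** Fix $z$, and put $y=x+v(z)+(\Gamma-z)\mathbf e_k$. By (P3), for every $z'\le z$,
$$Z_k(\mathbf S_{z'})=Z_k\big(y+v(z')-v(z),\ z'-z\big).$$
Let $\Xi(y)$ be the collection of the full tuples $Z(y+v(z')-v(z),z'-z)$ for $z'<z$. Then
$$\mathsf h\big(Z_k(\mathbf S_z)\ \big|\ Z_k(\mathbf S_{z'}):z'<z\big)\ \ge\ \mathsf h\big(Z_k(y,0)\mid\Xi(y)\big).$$
The right side lies in $[0,1]$, and $\|y-x\|_1=\Gamma$. So replacing $y$ by $x$ changes its expectation by at most $\varepsilon$. All the states involved are defined, because the entries of $x$ lie in $[\Gamma,b-\Gamma]$.

The collection $\Xi(x)$ does not depend on $k$, and $\mathsf h(\Xi(x))\le(\Gamma-1)\rho$ by (5). With (6), this gives
$$\sum_{k'=1}^N\Big(1-\mathsf h\big(Z_{k'}(x,0)\mid\Xi(x)\big)\Big)\le\Gamma\rho .$$
Every summand is nonnegative, and $k$ is uniform over $N-m\ge2m\Gamma$ indices. Summing over $z$ by the chain rule,
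$$\Psi\ge1-\frac{\Gamma\rho}{N-m}-\varepsilon\ge1-\frac18-\frac18 .$$
This contradicts (7). Hence $r_{\rm ex}\ge mb/5\ge md/10$. ∎
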